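# Class 𝔗 Mappings with an Unknown Inner Product: the Cost of Fixed Points and Common Solutions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Let $T$ be a continuous mapping of $\mathbb R^d$, $d\ge2$, with a fixed point in the unit ball. Suppose that $T$ belongs to class $\mathfrak T$ for an undisclosed inner product whose condition number is at most a fixed $\kappa>1$. We prove that the number of evaluations needed to reach residual $\varepsilon\le1$ is of order $d^2\log(1+1/(d^2\varepsilon^2))$, for deterministic and randomized methods alike. For the standard inner product the same formula holds with $d$ in place of $d^2$. Thus hiding the inner product squares the dimension, and Picard iteration is optimal in order for the first $d^2$ steps. A common solution with a monotone equilibrium problem has the same cost if the resolvent is formed with the hidden inner product. If it is formed with the standard one, the cost becomes $(1/\varepsilon)^{\Theta(d)}$ for $d\ge4$ and small $\varepsilon$. Only evaluations are counted. The lower bounds concern class $\mathfrak T$, not its nonexpansive subclass.**

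***Index Terms*—Class $\mathfrak T$ mapping, equilibrium problem, oracle complexity, unknown inner product.**

## I. Introduction

We work in $\mathbb R^d$ with the standard inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. A positive definite matrix $Q$ defines a second inner product $\langle Qx,y\rangle$, with norm $\|\cdot\|_Q$. Let $F(T)$ denote the fixed point set of $T:\mathbb R^d\to\mathbb R^d$. The following notions depend on $Q$.

- The half-space generated by $(x,y)$ is $H_Q(x,y)=\{z:\langle Q(x-y),z-y\rangle\le0\}$.
- $T$ belongs to $\mathfrak T_Q$ if $F(T)\subset H_Q(x,Tx)$ for every $x$. With $g=x-Tx$, this means
$$\langle Qg,x-z\rangle\ge\|g\|_Q^2\qquad\text{for all }z\in F(T).\tag{1}$$
- The condition number of $Q$ is the ratio of its extreme eigenvalues. Rescaling $Q$ changes neither this number nor $\mathfrak T_Q$.

In 1967, Halpern [1] introduced the anchored iteration. In 2004 and 2010, Xu [2] and Maingé [3] studied its viscosity forms, such as
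$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)Tx_n .$$
The inner product enters the analysis of these schemes, but it is not needed to run them.

In 2001, Bauschke and Combettes [4] introduced class $\mathfrak T$ and studied methods that project onto the half-spaces $H_I(x,Tx)$. Dong, He and Su [5] later treated the shrinking projection method for this class. These methods cannot be run without the inner product.

In 2013, Witthayarat and Kumam [6] joined the two approaches. For common solutions of fixed point and equilibrium problems they proposed
$$u_n=T_{r_n}x_n,\qquad x_{n+1}=\alpha_nP_{H_I(x_n,S_nu_n)}f(x_n)+(1-\alpha_n)S_nu_n,\tag{2}$$
where $T_r$ is the equilibrium resolvent. Scheme (2) inserts a step that needs the inner product into an iteration that does not. This suggests asking how much knowledge of the inner product is worth to any method.

For a known inner product, cutting-plane methods use $O(d\log(1/\varepsilon))$ evaluations [7], [8]. Recently, Daskalakis, Farina and Zhang [9, Section 4.1] gave polynomial-time algorithms for mappings that are nonexpansive in an unknown norm $\|Px\|_q$, with $q$ a bounded even integer. The case $q=2$ is an unknown inner product. Polynomial solvability, and the idea of treating the hidden norm as an unknown polynomial, are therefore not new here. We know of no earlier lower bound that measures the cost of hiding the inner product.

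Put
$$\Phi(D,\varepsilon)=D\log\Big(1+\frac1{D\varepsilon^2}\Big).$$
This is of order $\varepsilon^{-2}$ when $D\varepsilon^2\ge1$, and it grows logarithmically as $\varepsilon\to0$. Assume a solution in the unit ball and a fixed bound $\kappa>1$ on the condition number. Our results for $d\ge2$ and $\varepsilon\le1$ are as follows.

| Problem | Evaluations |
|---|---|
| Fixed point, standard inner product (essentially classical) | $\Theta(\Phi(d,\varepsilon))$ |
| Fixed point, hidden inner product | $\Theta(\Phi(d^2,\varepsilon))$ |
| Common solution, one hidden inner product for both problems | $\Theta(\Phi(d^2,\varepsilon))$ |
| Common solution, hidden for the mapping and standard for the resolvent ($d\ge4$, $\varepsilon$ small) | $(1/\varepsilon)^{\Theta(d)}$ |

A fixed point has only $d$ coordinates. Our main lower bound shows that a method can nevertheless be forced to learn about $d^2$ entries of $Q$. The matching upper bound uses a tilted center-of-gravity method whose iterates move so little that it never learns $Q$ more precisely than necessary.

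Some tools are borrowed. Counting information per query is in the spirit of Braun, Guzmán and Pokutta [10]. Ordered random balls are familiar from metric partitions and Lipschitz extension [11], [12]. Estimating an intersection of slabs by a Gaussian measure follows Gluskin [13].

## II. Preliminaries

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants unless stated otherwise. We write $\|\cdot\|$ for the operator norm and $B_R$ for the closed ball of radius $R$ about $0$.

**Definition II.1.** Let $\mathcal T(d,\kappa)$ consist of the continuous mappings that have a fixed point in $B_1$ and belong to $\mathfrak T_Q$ for some $Q$ of condition number at most $\kappa$.

A *method* knows $d,\kappa,\varepsilon$ and evaluates $T$ at successive points. Each point is a measurable function of the earlier values and of private random coins. Let $N(d,\kappa,\varepsilon)$ be the least $n$ for which some method has the following property. For every $T\in\mathcal T(d,\kappa)$, with probability at least $1/2$, one of its first $n$ points satisfies $|x-Tx|\le\varepsilon$.

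All our upper bounds are deterministic and do not use continuity. The number $N$ is nondecreasing in $d$, because $T$ can be extended by the identity on additional coordinates.

Given $Q$ and $z$, call $g$ *admissible at* $x$ if it satisfies the inequality in (1). The admissible vectors form a convex set containing $0$ and $x-z$. A convex combination of them is nonzero whenever it gives positive weight to a nonzero one, as pairing with $Q(x-z)$ shows.

**Lemma II.2.** *Let $I\preceq Q\preceq\kappa I$ and $|z|\le1$. If $g$ is admissible at $x$, then $|g|\le\sqrt\kappa\,|x-z|$. If $x_0=0$ and $x_{t+1}=x_t-g_t$ with $g_t$ admissible at $x_t$, then $\sum_t|g_t|^2\le\kappa$. In particular, $N(d,\kappa,\varepsilon)\le2\kappa/\varepsilon^2$ for $\varepsilon\le1$.*

**Proof.** Inequality (1) gives $\|x-g-z\|_Q^2\le\|x-z\|_Q^2-\|g\|_Q^2$. All the assertions follow. ∎

We use three published facts.

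**Lemma II.3.**

1. *(Grünbaum's inequality; see [14].) For a log-concave probability density, each half-space whose boundary contains the centroid has measure at most $1-1/e$.*
2. *(Khatri–Šidák inequality [15].) If $\nu$ is a centered Gaussian measure, $K$ is a symmetric convex set and $S$ is a symmetric slab, then $\nu(K\cap S)\ge\nu(K)\nu(S)$.*
3. *([16].) An $m\times m$ matrix $X$ with independent standard Gaussian entries satisfies $\mathbb E\|X\|\le2\sqrt m$.*

**Lemma II.4.** *Let $\gamma$ be the standard Gaussian measure on a Euclidean space of dimension $D$. Let $\lambda\ge1$, and let $p$ be a seminorm with $\int p\,d\gamma\le\sqrt\lambda/2$. For vectors $f_t$, $0\le t<n$, put*
$$M=\lambda I+\sum_tf_tf_t^\top,\qquad B=\{h:p(h)\le1,\ |\langle f_t,h\rangle|\le1\text{ for all }t\}.$$
*Then, for every point $h_0$ and every affine function $\ell$,*
$$\log\int_{h_0+B}e^\ell\,d\gamma\ \ge\ \ell(h_0)-\tfrac12|h_0|^2-2D-1-\tfrac12\log\det M .$$

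**Proof.** Since $B=-B$, translation and the inequality $\cosh\ge1$ show that the integral is at least $e^{\ell(h_0)-|h_0|^2/2}\gamma(B)$.

Let $\nu$ be the centered Gaussian measure with covariance $M^{-1}$. Comparing densities gives $\gamma(B)\ge(\det M)^{-1/2}\nu(B)$. Since $M^{-1}\preceq\lambda^{-1}I$, Jensen's inequality gives $\int p\,d\nu\le1/2$. Hence $\nu(p\le1)\ge1/2$.

The variances $v_t=\langle M^{-1}f_t,f_t\rangle$ satisfy $v_t\le1$ and $\sum_tv_t\le D$. The $t$-th slab has $\nu$-measure at least $\max\{1-v_t,\,0.68\}\ge e^{-2v_t}$. Repeated use of Lemma II.3(2) gives $\nu(B)\ge\frac12e^{-2D}$. ∎

Finally, let $C$ be nonempty, closed and convex. Let $\varphi:C\times C\to\mathbb R$ satisfy the usual conditions: it vanishes on the diagonal, is monotone, is upper hemicontinuous in its first variable, and is convex and lower semicontinuous in its second. Put $EP(\varphi)=\{x\in C:\varphi(x,y)\ge0\ \text{for all }y\in C\}$.

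**Lemma II.5 ([17]).** *For $r>0$ and every $x$, there is a unique $u=T_r^Qx\in C$ such that*
$$\varphi(u,y)+\tfrac1r\langle Q(y-u),u-x\rangle\ge0\qquad\text{for all }y\in C.$$
*The mapping $T_r^Q$ is firmly nonexpansive for $\|\cdot\|_Q$, and its fixed point set is $EP(\varphi)$. In particular, $T_r^Q\in\mathfrak T_Q$.*

## III. Main result

We begin with the method. Let $\kappa=1+\tau$ with $\tau>0$, and set
$$\sigma=\tau/\sqrt d,\qquad\beta=d^2/\kappa .$$
Let $\mathbb S$ be the space of symmetric $d\times d$ matrices with the Frobenius inner product. Let $\gamma$ be the standard Gaussian measure on $\mathbb S\times\mathbb R^d$.

A point $h=(G,\xi)$ represents the guesses $A=I+\sigma G$ for $Q$ and $w=\kappa\xi$ for $Qz$. Start with $K_0=\{h:A\succeq I/2\}$ and iterate
$$\begin{cases}
W_t(x)=\displaystyle\int_{K_t}e^{\beta(\langle Ax,x\rangle-2\langle w,x\rangle)}\,d\gamma(h),\\[2mm]
x_t=\arg\min_xW_t(x),\qquad g_t=x_t-Tx_t,\\[1mm]
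K_{t+1}=\{h\in K_t:\langle g_t,Ax_t-w\rangle\ge0\}.
\end{cases}\tag{3}$$

**Lemma III.1.** *Let $I\preceq Q\preceq\kappa I$ and $|z|\le1$. Suppose that, in (3), each $g_t$ is admissible at $x_t$ and $|g_t|>\varepsilon$ for $0\le t<n$. Then*
$$n\lesssim d^2\log(2\kappa)+d^2\log\Big(1+\frac\tau{d\varepsilon}\Big)+d\log\Big(1+\frac1\varepsilon\Big).\tag{4}$$
*For $Q=I$, there is a method for which the corresponding bound is $n\lesssim d\log(2+1/(d\varepsilon^2))$.*

**Proof.** **Step 1. Each evaluation increases a potential.** The point $h_0=((Q-I)/\sigma,\ Qz/\kappa)$ is interior to $K_0,\dots,K_n$, so $0<W_t<\infty$. By Hölder's inequality, $\log W_t(x)-\frac\beta2|x|^2$ is convex. Thus $x_t$ exists and is unique. With $L_t=-\log W_t(x_t)$ we have
$$\log W_t(x)\ge-L_t+\tfrac\beta2|x-x_t|^2.\tag{5}$$

Normalize the integrand of $W_t(x_t)$ to a probability density on $K_t$. It is log-concave, because the exponent is affine in $h$. The equation $\nabla W_t(x_t)=0$ says that $Ax_t-w$ has mean zero under this density. Lemma II.3(1) therefore gives $W_{t+1}(x_t)\le(1-1/e)W_t(x_t)$.

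Consequently $L_{t+1}\ge L_t+0.45$. Also $L_0\ge0$, since $W_0(0)\le1$. Writing $L=L_n$, we obtain $n\le3L$.

**Step 2. The iterates stay near subspaces of low dimension.** For $s<t$ we have $W_t\le W_s$ and $W_t(0)\le1$. Hence (5) gives
$$|x_t-x_s|^2\le\frac{2(L_t-L_s)}\beta,\qquad|x_t|^2\le\frac{2L_t}\beta .$$

Put $V=2L/\beta$. Divide $[0,L)$ into $k$ equal intervals, and group the indices $t<n$ by the interval containing $L_t$. Each group has diameter at most $\sqrt{V/k}$, and the first group is within this distance of $0$. So all the iterates lie within $\sqrt{V/k}$ of a subspace of dimension at most $k-1$.

Let $s_1\ge\dots\ge s_d$ be the eigenvalues of $\sum_{t<n}x_tx_t^\top$. We have shown that $\sum_{j\ge k}s_j\le nV/k$. Taking $k=\lceil j/2\rceil$ yields
$$s_j\le4nV/j^2.\tag{6}$$

**Step 3. Many guesses survive.** Put $a_t=g_t/|g_t|$, and define $f_t$ by
$$\langle f_t,(G,\xi)\rangle=\varepsilon^{-1}\langle a_t,\sigma Gx_t-\kappa\xi\rangle .$$
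Apply Lemma II.4 with $p(G,\xi)=2\sigma\|G\|$ and $\lambda=64\kappa^2$. A standard Gaussian element of $\mathbb S$ has the law of $(X+X^\top)/2$, so Lemma II.3(3) gives $\int p\,d\gamma\le4\tau\le\sqrt\lambda/2$.

Admissibility gives $\langle a_t,Q(x_t-z)\rangle\ge|g_t|>\varepsilon$. Therefore $h_0+B\subset K_n$. Moreover, $|h_0|^2\le d^2+1$ and $D\le2d^2$. At $h_0$, the exponent in $W_n(x_n)$ equals
$$\beta\big(\|x_n-z\|_Q^2-\|z\|_Q^2\big)\ge-d^2 .$$
It follows that
$$L\le7d^2+\tfrac12\log\det M.\tag{7}$$

**Step 4. The determinant.** Use an orthonormal eigenbasis $e_1,\dots,e_d$ of $\sum_tx_tx_t^\top$, and put $p_{ij}=\sum_ta_{t,i}^2x_{t,j}^2$. Then $\sum_ip_{ij}=s_j$.

For $i<j$, the diagonal entry of $M$ at $(e_ie_j^\top+e_je_i^\top)/\sqrt2$ is at most
$$\lambda+\frac{\sigma^2}{\varepsilon^2}(p_{ij}+p_{ji})\le\lambda\Big(1+\frac{\sigma^2p_{ij}}{\varepsilon^2}\Big)\Big(1+\frac{\sigma^2p_{ji}}{\varepsilon^2}\Big).$$
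The entry at $e_ie_i^\top$ is at most $\lambda(1+\sigma^2p_{ii}/\varepsilon^2)$. Hadamard's inequality and concavity of the logarithm give
$$\log\det M\le D\log\lambda+d\sum_{j=1}^d\log\Big(1+\frac{\sigma^2s_j}{d\varepsilon^2}\Big)+d\log\Big(1+\frac{\kappa^2n}{d\varepsilon^2}\Big).$$

Let $Z=L/d^2$, so that $n\le3d^2Z$ and $V=2\kappa Z$. By (6),
$$\frac{\sigma^2s_j}{d\varepsilon^2}\le Y\frac{d^2}{j^2},\qquad Y=\frac{24\kappa\tau^2Z^2}{d^2\varepsilon^2}.$$
Since $\sum_{j\le d}\log(d/j)\le d$, the middle term in the determinant bound is at most $d^2\log(1+Y)+2d^2$. Substituting in (7),
$$Z\le O(\log(2\kappa))+\log\Big(1+\frac\tau{d\varepsilon}\Big)+\frac1d\log\Big(1+\frac1\varepsilon\Big)+\frac32\log(1+Z).$$
The last term is at most $Z/2+1$. This proves (4).

**Step 5. The standard inner product.** Give the guess $z'=\xi/\sqrt d$ the measure $\gamma$ on $\mathbb R^d$. Evaluate at the centroid $x_t$ of the surviving guesses, and keep those with $\langle g_t,x_t-z'\rangle\ge0$.

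Apply Lemma II.3(1), and Lemma II.4 with $p=0$, $\ell=0$, $\lambda=1$, $h_0=\sqrt d\,z$ and $f_t=a_t/(\varepsilon\sqrt d)$. This gives
$$0.45\,n\le\tfrac52d+1+\tfrac d2\log\Big(1+\frac n{d^2\varepsilon^2}\Big),$$
which implies the second assertion. ∎

For the lower bound we first study a game, and then realize it by a mapping.

A *game with margin* $\eta$ has a random hidden state that includes a pair $(Q,z)$. The state is *regular* with probability at least $19/20$. For regular states,
$$I/2\preceq Q\preceq2I,\qquad|z|\le1,$$
and $Q$ has condition number at most $\kappa$.

At each call the player names a point $x$. The reply depends on the state, on $x$, and on a fresh independent random seed. It is either STOP or a unit vector $a$. For regular states, a vector reply satisfies
$$\langle Qa,x-z\rangle\ge\eta.\tag{8}$$
The game is *$n$-hard* if, for every player, the probability that the state is regular and STOP occurs within $n$ calls is at most $1/5$.

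**Lemma III.2.** *There is an absolute constant $c_*\in(0,1)$ with the following properties.*

1. *Let $m\ge1$, $0<\tau\le1$ and $\eta\le10^{-12}\tau/m$. In $\mathbb R^{2m}$ there is a game with margin $\eta$ and $\kappa=1+\tau$ that is $n$-hard for $1\le n\le c_*m^2\log(\tau/(m\eta))$.*
2. *Let $m\ge2$ and $r=2\eta\sqrt m\le10^{-3}$. In $\mathbb R^m$ there is a game with margin $\eta$ and $Q=I$ that is $n$-hard for $1\le n\le c_*m\log(1/r)$.*

**Proof.** **Step 1. The state.** Put $r=2\eta\sqrt m$ and $\delta=1/(2\sqrt m)$. Let $E$ be an $m\times m$ matrix with independent centered Gaussian entries of standard deviation $\tau/(320\sqrt m)$. Independently, let $\zeta$ be uniform on $[-\delta,\delta]^m$. Define
$$\|(u,v)\|_Q^2=|u+Ev|^2+|v|^2,\qquad z=(-E\zeta,\zeta).$$

Call the state regular if $\|E\|\le\tau/8$. By Lemma II.3(3) and Markov's inequality, this has probability at least $19/20$. The eigenvalues of $Q$ lie between $(1+\|E\|)^{-2}$ and $(1+\|E\|)^2$, and $(1+\tau/8)^4\le1+\tau$. So regular states have the required properties.

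For $x=(u,v)$ and $y=u+Ev$,
$$\langle Q(a,b),x-z\rangle=\langle a+Eb,y\rangle+\langle b,v-\zeta\rangle.\tag{9}$$

**Step 2. The replies.** A seed is a sequence $a_1,a_2,\dots$ of independent uniform elements of $\{\pm m^{-1/2}\}^m$. Let $P_k$ be the projection onto the first $k$ coordinates, with $P_0=0$.

- If $|y|\ge r$, take the first $j$ with $|\langle a_j,y\rangle|\ge\eta$. Reply $(\pm a_j,0)$, using the sign of $\langle a_j,y\rangle$.
- If $|y|<r$ and $|v-\zeta|\ge2r$, take the first $k$ with $|P_k(v-\zeta)|\ge2r$. Reply $\big(0,\ P_k(v-\zeta)/|P_k(v-\zeta)|\big)$.
- Otherwise reply STOP.

By (9), both kinds of vector reply satisfy (8) for regular states. The player receives information about $\zeta$ only when it has predicted $Ev$ to within $r$.

**Step 3. The replies have a short description.** If $|y|\ge r$, the Paley–Zygmund inequality gives $\mathbb P(|\langle a_j,y\rangle|\ge\eta)\ge3/16$. So the selected index has conditional mean at most $16/3$.

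Record each reply by two bits, distinguishing the two signs of the first kind, the second kind, and STOP. For the first kind, append $j$ in unary. By Markov's inequality, the record of $n$ calls has length at most $122n$, except with probability $1/20$. There are at most $2^{123n}$ such short records.

Given $\zeta$, the seeds and the player's coins, the record determines all points and replies. No further knowledge of $E$ is needed.

**Step 4. Reaching STOP requires many independent directions.** Say that a call *inspects* coordinate $k$ if $|y|<r$ and $|P_{k-1}(v-\zeta)|<2r$. Let $(u^k,v^k)$ be the first call that inspects $k$, if there is one.

Fix $E$, the seeds and the coins. Before the first inspection of $k$, all replies depend on $\zeta$ only through $\zeta_1,\dots,\zeta_{k-1}$. The same is therefore true of the existence and value of $v^k$. Hence
$$\mathbb P\big(v^k\text{ exists and }|v^k_k-\zeta_k|<\delta/40\big)\le1/40 .$$

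A STOP call inspects every coordinate. By Markov's inequality, outside an event of probability $1/20$, STOP implies that
$$\mathcal K=\{k:|v^k_k-\zeta_k|\ge\delta/40\}$$
has more than $m/2$ elements.

**Step 5. Each such record locates $E$.** Now fix $\zeta$, the seeds and the coins. Consider a record that ends with STOP at $(u^*,v^*)$ and has $|\mathcal K|>m/2$. It determines the vectors
$$h_k=(I-P_{k-1})(v^k-\zeta).$$

Every regular $E$ producing this record satisfies $|u^k+Ev^k|<r$ and $|u^*+Ev^*|<r$. Also,
$$|v^k-v^*-h_k|\le|P_{k-1}(v^k-\zeta)|+|v^*-\zeta|<4r .$$
Since $\|E\|\le1$, we obtain
$$|Eh_k+u^k-u^*|\le6r.\tag{10}$$

The first $k-1$ entries of $h_k$ vanish. For $k\in\mathcal K$, its $k$-th entry has modulus at least $\delta/40$. Thus (10) places column $k$ of $E$ in a ball of radius $240r/\delta=960m\eta$. The center of this ball is determined by the record and the later columns.

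The unit ball of $\mathbb R^m$ has volume at most $(2\pi e/m)^{m/2}$. Bounding the Gaussian density by its maximum, a column lies in any given ball of radius $960m\eta$ with probability at most $q^m$, where
$$q=10^6m\eta/\tau\le10^{-6}.$$
Integrating the columns in increasing order, the probability that $E$ is regular and produces this record is at most $q^{m^2/2}$.

Summing over short records, the probability of a regular state and STOP within $n$ calls is at most
$$\tfrac1{10}+2^{123n}q^{m^2/2}.$$
For small enough $c_*$ we have $2^{123n}\le q^{-m^2/4}$. The last term is then at most $q^{1/4}<1/20$. This proves part 1.

**Step 6. The second game.** Take $Q=I$, $z$ uniform in $B_1$, and $y=x-z$. Reply STOP if $|y|<r$, and otherwise reply $\pm a_j$ as in Step 2. Given the seeds and coins, a record ending in STOP places $z$ in a ball of radius $r$. So the probability of STOP is at most $1/20+2^{123n}r^m$. This proves part 2. ∎

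A continuous mapping must interpolate between different replies, and one interpolated value could reveal many of them. The next lemma prevents this.

**Lemma III.3.** *Let $d\ge2$, $\eta\le1/2$ and $1\le n\le d^2/\eta$. If an $n$-hard game with margin $\eta$ exists in $\mathbb R^d$, then $N(d,\kappa,\eta/5)>n$.*

*There is also an absolute $\eta_0>0$ with the following property. If in addition $\eta\le\min\{\eta_0,1/d\}$, then more than $n$ evaluations are needed for accuracy $\eta^{13}$, even when $I-T$ is required to be $1$-Lipschitz.*

**Proof.** **Step 1. A random cover.** Set
$$\mu=\frac\eta8,\quad p=\Big(\frac\mu7\Big)^d,\quad\Lambda=d\log\frac{13d}\mu+4,\quad J=\Big\lceil\frac{4\Lambda}p\Big\rceil,\quad h=\frac1{400n\Lambda d}.$$
Choose independent uniform centers $c_1,\dots,c_J$ in $B_7$. Call the cover *good* if every $x\in B_6$ is within $\mu$ of some center, and within $(1+1/d)\mu$ of at most $65\Lambda$ centers.

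Take a $\mu/d$-net of $B_6$ with at most $(13d/\mu)^d$ points. A net point has no center within $(1-1/d)\mu$ with probability at most $e^{-Jp/4}\le e^{-\Lambda}$. The number of centers within $(1+2/d)\mu$ of it is binomial with mean at most $e^2Jp\le37\Lambda$. This number exceeds $65\Lambda$ with probability at most $e^{37(e-1)\Lambda-65\Lambda}\le e^{-\Lambda}$. So the cover is good with probability at least $1-2e^{-4}>19/20$.

**Step 2. The mapping.** Independently draw a state, and one seed for each center. This assigns a reply to every center. Let $\mathcal J$ consist of $0$ and the indices whose reply is a vector $a_j$. Define
$$a_0(x)=\frac{x}{\max\{|x|,5\}},\qquad b_0(x)=\min\{1,(|x|-5)_+\},$$
$$b_j(x)=\min\Big\{1,\frac{((1+h)\mu-|x-c_j|)_+}{h\mu}\Big\}\quad(j\ge1),$$
$$\theta_j=b_j\prod_{i<j}(1-b_i),\qquad\vartheta=\sum_{j\in\mathcal J}\theta_j,\qquad\bar a=\sum_{j\in\mathcal J}\theta_ja_j .$$

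Suppose that the state is regular and the cover is good. This has probability at least $9/10$. Then $\sum_j\theta_j=1$ everywhere.

If $j\in\mathcal J$ and $\theta_j(x)>0$, then $\langle Qa_j,x-z\rangle\ge\eta/2$. For $j\ge1$ this follows from (8) and $|x-c_j|\le\eta/4$. For $j=0$ it follows from $|x|/2-2\ge1/2$. Therefore
$$\langle Q\bar a,x-z\rangle\ge\vartheta\eta/2,\qquad|\bar a|\le\vartheta.\tag{11}$$

Put $T=I-g$, where
$$g(x)=\vartheta(x)\,\frac\eta4\,\frac{\bar a(x)}{|\bar a(x)|}+(1-\vartheta(x))(x-z).\tag{12}$$
The first term is taken to be zero when $\vartheta(x)=0$. By (11), $g$ is continuous and $\vartheta(z)=0$, so $g(z)=0$.

Since $Q\preceq2I$, (11) also shows that $\eta\bar a/(4|\bar a|)$ is admissible. Hence $g(x)$ is admissible and nonzero for $x\ne z$. It follows that $F(T)=\{z\}$ and $T\in\mathcal T(d,\kappa)$.

**Step 3. Simulation.** Given a method, we construct a player. The player draws the centers and keeps them from the method.

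A point with $|x|\ge6$ can be answered directly. Otherwise, the player scans the centers in order, up to the first one within $\mu$ of $x$. Every scanned center within $(1+h)\mu$ of $x$ becomes *exposed*.

The player gives up if a newly exposed center lies in the shell
$$\mu<|x-c_j|\le(1+h)\mu .$$
If this does not happen, at most one center is newly exposed, and the player calls the game at that center. Each center is called at most once, so attaching seeds to centers gives the same law as using fresh seeds.

Until STOP or giving up, the player knows every reply that has positive weight at $x$. It can then evaluate (12), and the value satisfies
$$\vartheta(x)=1,\qquad|g(x)|=\eta/4>\eta/5 .$$
If a formula is undefined, the player also gives up. This requires an irregular state or a bad cover.

We now bound the probability of the shell event. Condition on the state, the seeds, the method's coins and the outcomes of all previous scans. An unexposed center is then uniform on $B_7$ with at most $n$ balls of radius $(1+h)\mu$ removed. The removed fraction is at most $enp\le1/2$.

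The next point is determined by the conditioning. Its shell therefore contains an unexposed center with probability at most
$$2Jp\big((1+h)^d-1\big)\le20\Lambda dh=\frac1{20n}.$$

Thus the probability that the state is regular, the cover is good and the method succeeds is at most $1/5+1/20=1/4$. Since $1/4<\frac12\cdot\frac9{10}$, the method succeeds with probability less than $1/2$ on some fixed $T\in\mathcal T(d,\kappa)$.

**Step 4. Lipschitz mappings.** Consider instead
$$\tilde g(x)=\tfrac\eta4\bar a(x)+(1-\vartheta(x))(x-z).$$
It is admissible and vanishes only at $z$. It is a convex combination, with weights $\theta_j$, of $1$-Lipschitz fields bounded by $7$ on $B_6$.

The weight $\theta_j$ is the probability that $j$ is the first success in independent trials with success probabilities $b_j$. Coupling these trials gives, for $x,x'\in B_6$,
$$\sum_j|\theta_j(x)-\theta_j(x')|\le2\sum_j|b_j(x)-b_j(x')|\le2\Big(1+\frac{130\Lambda}{h\mu}\Big)|x-x'|.$$
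Outside $B_6$ we have $\tilde g=\eta a_0/4$. Hence
$$\operatorname{Lip}\tilde g\lesssim n\Lambda^2d/\eta\lesssim\eta^{-9},$$
using $d\le\eta^{-1}$, $n\le\eta^{-3}$ and $\Lambda\lesssim\eta^{-2}$.

For small $\eta_0$, the field $\eta^{10}\tilde g$ is $1$-Lipschitz. Whenever $\vartheta=1$, we have $|\bar a|\ge\eta/28$: this follows from (11) on $B_6$, and $|\bar a|=1$ outside it. The residual of $I-\eta^{10}\tilde g$ at such points is at least $\eta^{12}/112>\eta^{13}$. Step 3 applies unchanged. ∎

**Theorem III.4.** *Let $d\ge2$ and $0<\varepsilon\le1$.*

1. *$N(d,1,\varepsilon)\asymp\Phi(d,\varepsilon)$.*
2. *For every $\kappa>1$, with constants depending only on $\kappa$,*
$$N(d,\kappa,\varepsilon)\asymp\Phi(d^2,\varepsilon)=d^2\log\Big(1+\frac1{d^2\varepsilon^2}\Big).$$
3. *If $0<\tau\le1$ and $\varepsilon\le\tau/d$, then, with absolute constants,*
$$N(d,1+\tau,\varepsilon)\asymp\Phi(d,\varepsilon)+\Phi(d^2,\varepsilon/\tau).$$
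4. *There is an absolute constant $c_1$ such that, for $0<\tau\le1$ and $\varepsilon\le(\tau/(2d))^{c_1}$, the subclass of $\mathcal T(d,1+\tau)$ with $1$-Lipschitz $I-T$ has complexity $\asymp d^2\log(1/\varepsilon)$.*

**Proof.** **Step 1. The lower bound for a hidden inner product.** We claim that, for $0<\tau\le1$,
$$N(d,1+\tau,\varepsilon)\gtrsim\Phi(d^2,\varepsilon/\tau).\tag{13}$$
Take $\eta=5\varepsilon$ and
$$m=\min\{\lfloor d/2\rfloor,\ \lfloor10^{-12}\tau/\eta\rfloor\}.$$
We always have $\Phi(d^2,\varepsilon/\tau)\le\tau^2/\varepsilon^2$. If $m=0$, this quantity is bounded and (13) follows from $N\ge1$.

Otherwise, Lemmas III.2(1) and III.3, together with monotonicity in the dimension, give
$$N\ge c_*m^2\log\frac{\tau}{m\eta}.$$
If $m=\lfloor d/2\rfloor$, this is of order $\Phi(d^2,\varepsilon/\tau)$, because $\tau/(m\eta)\ge10^{12}$. In the remaining case $m^2\gtrsim\tau^2/\varepsilon^2$. This proves (13).

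**Step 2. The lower bound for the standard inner product.** Keep $\eta=5\varepsilon$, and let $m\le d$ be the largest integer with $2\eta\sqrt m\le10^{-3}$. If $m<2$, then $\Phi(d,\varepsilon)\le\varepsilon^{-2}$ is bounded. Otherwise, apply Lemmas III.2(2) and III.3. Either $m=d$ or $m\gtrsim\varepsilon^{-2}$, and both cases give $N(d,1,\varepsilon)\gtrsim\Phi(d,\varepsilon)$.

**Step 3. Matching the bounds.** For part 1, use Lemma II.2 when $d\varepsilon^2\ge1$, and the second assertion of Lemma III.1 otherwise.

For part 2, take $\tau=\min\{\kappa-1,1\}$ in (13), and use $\log(1+\tau^2s)\ge\tau^2\log(1+s)$. The upper bound follows from Lemma II.2 when $d\varepsilon\ge1$. When $d\varepsilon<1$, it follows from (4) and
$$d\log(1+1/\varepsilon)\le d^2+d\log(1+1/(d\varepsilon)).$$

For part 3, Steps 1 and 2 give the lower bound. In this range $\Phi(d^2,\varepsilon/\tau)\ge d^2\log2$. The upper bound then follows from (4) and $d\log(1+1/\varepsilon)\lesssim d^2+\Phi(d,\varepsilon)$.

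For part 4, take $m=\lfloor d/2\rfloor$ and $\eta=\varepsilon^{1/13}$. For large $c_1$, Lemma III.2(1) and the second assertion of Lemma III.3 apply, and $\tau/(m\eta)\ge\eta^{-1/2}$. This gives the lower bound. The upper bound is (4). ∎

We now return to the problem of [6]. Given $S$ and a resolvent $R$, call $x$ an *$\varepsilon$-common solution* if
$$|x-Sx|\le\varepsilon\quad\text{and}\quad|x-Rx|\le\varepsilon .$$
One evaluation returns both $Sx$ and $Rx$. Complexity is defined as in Definition II.1.

**Theorem III.5.** *Fix $\kappa>1$, put $\tau=\min\{\kappa-1,1\}$, and let $0<\varepsilon\le1$. Consider continuous $S\in\mathfrak T_Q$, where $Q$ is hidden and has condition number at most $\kappa$. Let $\varphi$ be as in Lemma II.5, and assume that $F(S)\cap EP(\varphi)$ meets $B_1$.*

1. *If $R=T_r^Q$ and $d\ge2$, the complexity of finding an $\varepsilon$-common solution is $\asymp\Phi(d^2,\varepsilon)$, with constants depending only on $\kappa$.*
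2. *If $R=T_r^I$ and $d\ge4$, the complexity lies between*
$$\frac14\Big(\frac\tau{3000\,\varepsilon}\Big)^{(d-3)/2}\quad\text{and}\quad\Big(1+\frac{2\sqrt\kappa}\varepsilon\Big)^d .$$
*The lower bound holds even when $\varphi=0$, the set $C$ is known, and $I-S$ is $1$-Lipschitz.*

**Proof.** **Step 1. Part 1 and the upper bound in part 2.** In part 1, both $x-Sx$ and $x-Rx$ are admissible for a common solution. Use the longer of them in Lemmas II.2 and III.1. The lower bound is the special case $C=\mathbb R^d$, $\varphi=0$.

In part 2, Lemma II.2 shows that every point within $\varepsilon/\sqrt\kappa$ of a common solution is an $\varepsilon$-common solution. So it suffices to evaluate on a net of $B_1$.

**Step 2. The hard problems.** Write $x=(t,s,v)\in\mathbb R\times\mathbb R\times\mathbb R^{d-2}$, and let $e_1,e_2$ be the first two coordinate vectors. Take
$$C=\{t=0,\ |s|\le\tfrac12,\ |v|\le\tfrac12\},\qquad\varphi=0 .$$
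Then $R=P_C$.

The sphere $|v|=1/2$ contains a $26\sqrt{\varepsilon/\tau}$-separated set $\mathcal Z$ of cardinality
$$K\ge\big(\tau/(2704\,\varepsilon)\big)^{(d-3)/2}.$$
To obtain it, take a maximal separated subset of the ball of radius $1/2$ in $\mathbb R^{d-3}$ and lift it to a hemisphere.

Fix $1\le n\le K/4$, and put $\rho=2^{-n-5}$. Choose $\zeta\in\mathcal Z$ and $\alpha\in[0,1/2]$ independently and uniformly. Set
$$z=(0,\alpha,\zeta),\qquad\|x\|_Q^2=\big(t-\tfrac\tau4\langle\zeta,v\rangle\big)^2+s^2+|v|^2 .$$
The condition number is at most $(1+\tau/8)^4\le\kappa$. The function
$$\ell(x)=\langle Qe_1,x-z\rangle=t+\tfrac\tau8\big(\tfrac12-2\langle\zeta,v\rangle\big)$$
is $2$-Lipschitz. On $C$ it satisfies $\ell(x)\ge\frac\tau8|v-\zeta|^2$.

Define $S=I-\frac15(g_1+g_2+g_3)$, where
$$\begin{aligned}
g_1(x)&=\min\{(7\varepsilon-\operatorname{dist}(x,C))_+,\ \ell(x)_+\}\,e_1,\\
g_2(x)&=\max\{-\rho,\min\{\rho,s-\alpha\}\}\,e_2,\\
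g_3(x)&=(\rho-|s-\alpha|)_+\,\frac{x-z}{1+|x-z|}.
\end{aligned}$$
Each field is admissible and vanishes at $z$. Their Lipschitz constants are at most $2$, $1$ and $2$. If $x\ne z$, then $g_2(x)\ne0$ or $g_3(x)\ne0$. Hence $S\in\mathfrak T_Q$, $F(S)=\{z\}\subset C\cap B_1$, and $I-S$ is $1$-Lipschitz.

**Step 3. Most evaluations reveal nothing about $\zeta$.** Say that $x$ *touches* $\zeta$ if the $v$-component of $P_Cx$ is at distance less than $13\sqrt{\varepsilon/\tau}$ from $\zeta$. A point touches at most one element of $\mathcal Z$.

If $\operatorname{dist}(x,C)<7\varepsilon$ and $\ell(x)<7\varepsilon$, then $\ell(P_Cx)<21\varepsilon$, and so $x$ touches $\zeta$. Therefore, if $x$ does not touch $\zeta$ and $|s-\alpha|\ge\rho$,
$$x-Sx=\tfrac15\big[(7\varepsilon-\operatorname{dist}(x,C))_+\,e_1+\rho\operatorname{sign}(s-\alpha)\,e_2\big].\tag{14}$$
Such a point is not an $\varepsilon$-common solution, because $\operatorname{dist}(x,C)\le\varepsilon$ forces $|x-Sx|\ge6\varepsilon/5$.

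Fix the method's coins, and run it with (14) as the answer at every point, taking $\operatorname{sign}0=1$. The run depends only on a sequence of signs. Thus fewer than $2^n$ points can occur in its first $n$ evaluations. The probability that one of them has $|s-\alpha|<\rho$ is at most $2^n\cdot4\rho=1/8$.

This run is independent of $\zeta$, so it touches $\zeta$ with probability at most $n/K\le1/4$. Outside these two events it coincides with the true run, and the method fails. Hence, for some fixed $(\alpha,\zeta)$, the success probability is at most $3/8$. ∎

The exponential cost in part 2 is caused by hiding $Q$. If $Q$ is disclosed, the residuals of $S$ and $R$ both give known half-spaces containing $z$. A residual larger than $\varepsilon$ gives a half-space with margin at least $\varepsilon/\kappa$. Step 5 of Lemma III.1 then needs only $O(d\log(2\kappa/\varepsilon))$ evaluations.

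The mappings used in part 2 have very small residuals away from $C$. They do not rule out faster methods under an additional error bound.

Theorem III.4 also determines how long the simplest iteration remains optimal.

**Corollary III.6.** *For each $\kappa>1$ there is $c_\kappa>0$ with the following property. If $d\ge2$ and $1\le n\le d^2$, no method reaches residual $c_\kappa/\sqrt n$ in $n$ evaluations with probability at least $1/2$ on every mapping of $\mathcal T(d,\kappa)$. Picard iteration reaches residual $\sqrt{\kappa/n}$ within $n$ evaluations.*

**Proof.** The function $\Phi$ increases in its first variable, so $\Phi(d^2,c/\sqrt n)\ge n\log(1+c^{-2})$. Choose $c$ small and apply Theorem III.4(2). The last assertion is Lemma II.2. ∎

## IV. Numerical test

The following example is computed exactly. It shows what happens when scheme (2) is run with the wrong inner product.

**Example.** In $\mathbb R^2$, let
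$$Q=\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix},\qquad S(a,b)=(-b/2,\ b),\qquad C=\{0\}\times\mathbb R,\qquad\varphi=0 .$$
The mapping $S$ is the $Q$-orthogonal projection onto the line $a+b/2=0$. It belongs to $\mathfrak T_Q$ but not to $\mathfrak T_I$, so it lies outside the hypotheses of [6]. The only common solution is the origin.

Take $S_n=S$, $f\equiv(0,1)$, $\alpha_n=1/(10n)$ and $x_1=(0,1)$. Every iterate has the form $x_n=(a_n,1)$, and $Su_n=(-1/2,1)$.

If $a_n>-1/2$, the half-space in (2) is $\{a\le-1/2\}$. It excludes the solution, and $a_{n+1}=-1/2$. If $a_n=-1/2$, the half-space is the whole plane, and $a_{n+1}=-(1-\alpha_n)/2$.

| $n$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $a_n$ | $0$ | $-1/2$ | $-19/40$ | $-1/2$ | $-39/80$ | $-1/2$ | $-59/120$ |

The iterates converge to $(-1/2,1)$, which is at distance $1/2$ from $C$. By Theorem III.5(2), any method that handles every such mismatch needs exponentially many evaluations in $d$, already at a sufficiently small fixed accuracy.

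## V. Conclusion

For every fixed bound $\kappa>1$ on the condition number, we determined the evaluation complexity of class $\mathfrak T$ fixed point problems with a hidden inner product, for all $d\ge2$ and $\varepsilon\le1$. It has the order of the problem with a known inner product in dimension $d^2$.

Adding an equilibrium problem does not change this order when both problems use the same inner product. When the resolvent uses the standard one, the worst-case cost is exponential in the dimension.

Two questions remain open here. Our hard mappings need not be nonexpansive, and we do not know whether firmly nonexpansive mappings also require order $d^2$ evaluations. We also have not closed the gap between the exponents $(d-3)/2$ and $d$ in Theorem III.5(2).
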